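# Global Optimality of Policy Gradient Without Closure: Annealing the Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global guarantees for policy gradient over a restricted class of stationary policies usually require the class to be closed under policy improvement. Structural results in dynamic programming give a different property: the class contains an optimal policy for every discount factor. We show that this property can replace closure under a margin condition, which holds automatically in entropy-regularized problems with bounded transition densities. Policy gradient with a discount factor that rises linearly from zero reaches a near-optimal policy in polynomially many steps, even when the target objective has bad local minima. Its error depends only on how well the class approximates optimal policies. We prove that any learner using restarts may need exponentially many samples if the margin is dropped, or if the class misses the optimal policy on a narrow window of discount factors. We also find the exact exponent of the sample complexity under realizability alone.

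## 1 Introduction

Policy gradient methods tune the parameters of a policy by descending its expected discounted cost. The objective is not convex, so a convergence theory must explain why local search does not stall. Bhandari and Russo (2024) gave a general explanation. If the policy class is closed under policy improvement and the single period problem has a benign landscape, then so does the full objective.

Closure is a demanding property. It concerns the improvement of every policy in the class, however poor, and enlarging the class can destroy it. The classical theorems on base-stock, threshold and index policies say only that the class contains an optimal policy, a property called *realizability*. Bhandari and Russo showed that realizability does not rule out bad local minima for stationary policies. They left open what weaker condition could replace closure in the discounted setting.

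The classical theorems have a further feature: they hold at every discount factor. The following variant of the counterexample of Bhandari and Russo suggests how to use this.

**Example 1.** In state $s_1$, action L costs $1/4$ and ends the problem, while action R is free and leads to $s_2$. In $s_2$, L costs $1$, R is free, and both end the problem. The initial state is $s_1$ with probability $4/5$ and $s_2$ otherwise. The policy $\pi_\theta$ plays R with probability $\theta$ in both states. With discount factor $\beta$, its expected cost is
$$(1-\theta)(2+4\beta\theta)/5 .$$
The choice $\theta=1$ is optimal for every $\beta$. For $\beta>1/2$, however, $\theta=0$ is a strict local minimum. A gradient method that starts with $\beta=0$ leaves that region before the trap forms.

In general the optimal policy moves as the discount factor grows, and the method has to follow it without accumulating error.

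### 1.1 Our Contribution

Write $H=1/(1-\gamma)$ for the target discount factor $\gamma$. Suppose that for each $\beta\le\gamma$ the class approximates the $\beta$-optimal policy with error $\epsilon$, and that a margin condition holds with coefficient $K$.

- **Global convergence without closure.** If the single period problem is gradient dominated, then so is the policy gradient objective on a sublevel set of inverse polynomial height, up to an error $6\epsilon$ (Theorem 1). From any initial point, annealed policy gradient enters this set and stays there. It reaches optimality gap $6\epsilon+\zeta$ in polynomially many steps, provided $\epsilon$ is small relative to $K$ (Theorem 2).
- **Arbitrary and log-linear classes.** In regularized problems we obtain a bound for any finite policy class in which the approximation term can only shrink as the class grows (Theorem 3, Corollary 1). For log-linear policies we obtain a polynomial-time method that needs no accurate approximation of the value of any suboptimal policy (Theorem 4).
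- **Necessity.** The required smallness of $\epsilon K$ is tight up to a polynomial in $H$. Beyond it, every learner may need $2^{\Omega(H)}$ samples, even if the class is convex and contains the optimal policy at $\gamma$ (Theorem 5).
- **The price of realizability alone.** With $m$ actions and concentrability $C$, the sample complexity is $m^k$ up to logarithms and factors independent of $m$, where $k$ is the least integer with $C\gamma^k<1$ (Theorem 6).

### 1.2 Limited scope of this work

We do not address exploration: the learner has a restart distribution $\rho$. Two of our three bounds on $K$ use transition densities relative to $\rho$, which can be large in high dimension. We also do not address intractable single period problems. The margin condition is not needed for closed classes, so our theorems do not subsume those of Bhandari and Russo. The lower bounds allow arbitrary algorithms and output policies, but not resets to previously visited states.

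### 1.3 Related Literature

**Closure.** Guarantees for restricted classes typically assume approximate closure (Kakade and Langford, 2002; Scherrer and Geist, 2014; Bhandari and Russo, 2024) or accurate value approximation at every iterate (Agarwal et al., 2021). Sherman et al. (2025) assume gradient dominance directly. DeWeese and Qu (2026) obtain error $O(\gamma^k)$ with a $k$-step objective. For finite horizons with separate parameters at each stage, Chen et al. (2024) prove polynomial rates from conditions on $Q^*$ and a sequential decomposition inequality. Such backward inductions do not apply to stationary policies.

**Realizability.** Krishnamurthy et al. (2025) asked whether realizability suffices for learning with restarts. For finite horizons, Li (2026) found complexity $\exp(\Theta(\sqrt H))$ under bounded transition densities. Our lower bounds use the lock, decoy and random labels of his construction. We close that construction into a cycle and add mechanisms that create a margin and control the other discount factors. The upper bound in Theorem 6 is a discounted version of his blockwise algorithm.

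**Second-order errors and annealing.** The superlinear behavior we exploit goes back to the view of policy iteration as Newton's method (Puterman and Brumelle, 1979) and to the action-gap phenomenon (Farahmand, 2011). Raising the discount factor is a known heuristic (François-Lavet et al., 2015), which Perdomo et al. (2021) analyzed as a way to find stabilizing controllers. The closest idea is due to van der Laan and Kallus (2025). They prove local convergence of a reweighted soft fitted Q-iteration without completeness, and propose lowering the temperature gradually as a route to global convergence. We prove global guarantees for policy classes without estimating density ratios, together with converses.

## 2 Problem formulation

Consider an MDP $(\mathcal S,(\mathcal A_s),g,P,\gamma,\rho)$ with costs in $[0,1]$, under the measurable selection assumption of Bhandari and Russo. For $\beta\in[0,\gamma]$, consider the same MDP with discount factor $\beta$. We use the standard notation $J_\pi,J^*,Q_\pi,Q^*,T_\pi,T$ and suppress the dependence on $\beta$. The occupancy measure, loss and optimality gap are
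$$\eta_\pi=(1-\beta)\sum_{t\ge0}\beta^t\,\mathbb P^\pi_\rho(s_t\in\cdot),\qquad \ell_\beta(\pi)=(1-\beta)\int J_\pi\,d\rho,\qquad \Delta_\beta(\pi)=\ell_\beta(\pi)-\min_{\pi'}\ell_\beta(\pi'),$$
where the minimum is over all policies.

Let $A(s,a)=Q^*(s,a)-J^*(s)\ge0$ and $A_\pi(s)=A(s,\pi(s))$. The performance difference lemma (Kakade and Langford, 2002) gives
$$\Delta_\beta(\pi)=(1-\beta)\|J_\pi-J^*\|_{1,\rho}=\int A_\pi\,d\eta_\pi. \tag{1}$$
The single period objective is $\mathcal B(\pi\mid\nu,J)=\int T_\pi J\,d\nu$. The policy class is $\Pi_\Theta=\{\pi_\theta:\theta\in\Theta\}$, and we often write $\theta$ for $\pi_\theta$.

**Sampling.** A *rollout* starts from $\rho$. The learner observes states, chooses actions, and observes costs in $[0,1]$ with mean $g$. Let $t_\beta$ be an independent time with $\mathbb P(t_\beta=t)=(1-\beta)\beta^t$. Then $\ell_\beta(\pi)$ is the expected cost in period $t_\beta$.

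**Lemma 1.** *For every $\pi$ and $\beta,\beta'\in[0,\gamma]$, $|\Delta_\beta(\pi)-\Delta_{\beta'}(\pi)|\le2H|\beta-\beta'|$.*

*Proof.* Let $\beta<\beta'$. Realize $t_\beta$ and $t_{\beta'}$ as the first times that one sequence of independent uniform variables exceeds $\beta$ and $\beta'$. They differ with probability $(\beta'-\beta)/(1-\beta)\le H(\beta'-\beta)$. This bounds the change in the loss of every policy, and hence the change in the minimal loss. ∎

**Finite-action models.** In these models an action is a distribution $a$ over base actions $e_1,\dots,e_m$. The kernel is linear in $a$, and $g(s,a)=\sum_ia_ig_i(s)+\Omega(a)$ for a known regularizer $\Omega$ with values in $[0,1]$.

The model has *coverage* $C$ if $P(\cdot\mid s,e_i)\le C\rho$ for all $s$ and $i$ (Munos, 2003). In that case $\eta_\pi\le C\rho$ for every $\pi$.

The regularizer has *modulus* $\mu$ if, whenever $f-\Omega$ is affine and $a^*$ minimizes $f$, we have $f(a)-f(a^*)\ge\mu\|a-a^*\|_{\rm TV}^2$. By Pinsker's inequality, $\lambda\,{\rm KL}(a\,\|\,{\rm Unif})$ has modulus $2\lambda$.

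## 3 General results

### 3.1 Conditions on the path of optimal policies

In the first two conditions, $\nu$ ranges over $\rho$ and the occupancy measures of the policies in $\Pi_\Theta$ at the discount factor in question.

**Condition 1 (Realizability along the path).** For each $\beta\in[0,\gamma]$ there is $\pi^\circ\in\Pi_\Theta$ with $\int A_{\pi^\circ}\,d\nu\le\epsilon$ for all $\nu$.

This holds with $\epsilon=0$ when the class contains an optimal policy for each $\beta$.

The next condition limits the kink of the Bellman operator at its fixed point. For $D=J_\pi-J^*$, define the second difference
$$S_\pi=2J^*-T(J^*+2D)-T(J^*-2D).$$
It is nonnegative because $T$ is concave. It vanishes when $\beta=0$, since $T$ then ignores its argument.

**Condition 2 (Margin).** There are $K>0$ and $\alpha\in(0,1]$ such that $\int S_\pi\,d\nu\le K\Delta_\beta(\pi)^{1+\alpha}$ for all $\beta\in[0,\gamma]$, all $\pi\in\Pi_\Theta$ and all $\nu$.

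Section 4 derives this from regularization, strong convexity or action gaps.

The gradient results also need the usual regularity and a tractable single period problem.

**Assumption 1.** The set $\Theta\subset\mathbb R^d$ is compact and convex, with diameter at most $R$. Each $\ell_\beta$ has an $L$-Lipschitz gradient, with $LR^2\ge1$. The policy gradient formula $\nabla\ell_\beta(\theta)=\nabla_{\theta'}\mathcal B(\theta'\mid\eta_\theta,J_\theta)|_{\theta'=\theta}$ holds.

Let $G_\beta(\theta)=\max_{\theta'\in\Theta}\langle\nabla\ell_\beta(\theta),\theta-\theta'\rangle$. It vanishes exactly at stationary points.

**Condition 3 (Single period gradient dominance).** There are $c\ge1$ and $\tau_0\in(0,1]$ such that, whenever $\beta=0$ or $\Delta_\beta(\theta)\le\tau_0$,
$$\mathcal B(\theta\mid\eta_\theta,J_\theta)-\inf_{\theta'\in\Theta}\mathcal B(\theta'\mid\eta_\theta,J_\theta)\le c\,G_\beta(\theta).$$

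This is a local version of Condition 2.B of Bhandari and Russo. It holds with $c=\tau_0=1$ if the single period objective is convex.

### 3.2 Realizable policy classes and optimality of stationary points

Set $\tau=\min\{\tau_0,(2K)^{-1/\alpha}\}$.

**Theorem 1.** *Suppose Assumption 1 and Conditions 1–3 hold. If $\beta=0$ or $\Delta_\beta(\theta)\le\tau$, then*
$$\Delta_\beta(\theta)\le4c\,G_\beta(\theta)+6\epsilon .$$
*In particular, the gap of a stationary point is either at most $6\epsilon$ or greater than $\tau$.*

The key step compares two policies using an inexact cost-to-go function.

**Lemma 2.** *For any policies $\pi,\pi',\pi^\circ$, the following holds at every state:*
$$A_{\pi'}\le2\,(T_{\pi'}J_\pi-T_{\pi^\circ}J_\pi)+3A_{\pi^\circ}+S_\pi .$$

*Proof.* Let $D=J_\pi-J^*$ and $X=\beta(P_{\pi'}-P_{\pi^\circ})D$, where $P_\pi$ is the transition operator of $\pi$. Then
$$T_{\pi'}J_\pi-T_{\pi^\circ}J_\pi=A_{\pi'}-A_{\pi^\circ}+X.$$
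Since $T\le T_{\pi'}$ and $T\le T_{\pi^\circ}$,
$$S_\pi\ge2J^*-T_{\pi'}(J^*+2D)-T_{\pi^\circ}(J^*-2D)=-A_{\pi'}-A_{\pi^\circ}-2X .$$
Add twice the first display to the second. ∎

*Proof of Theorem 1.* Apply Lemma 2 with $\pi=\pi'=\pi_\theta$ and with $\pi^\circ$ from Condition 1. Integrate against $\eta_\theta$. By (1) and the three conditions,
$$\Delta_\beta(\theta)\le2c\,G_\beta(\theta)+3\epsilon+K\Delta_\beta(\theta)^{1+\alpha}.$$
The last term can be omitted when $\beta=0$. It is at most $\Delta_\beta(\theta)/2$ when $\Delta_\beta(\theta)\le\tau$. ∎

The restriction to a sublevel set is needed. In Example 1,
$$S_\theta(s_1)=\big(2\beta(1-\theta)-\tfrac14\big)^+\le4(1-\theta)^2,$$
and $S_\theta=0$ elsewhere. All three conditions hold, with $\epsilon=0$, $\alpha=1$ and $K=25H^2$, yet there is a bad local minimum.

### 3.3 Convergence rates for annealed policy gradient

Let $\beta_n=0$ for $n\le N$ and $\beta_n=\gamma(n-N)/N$ for $N\le n\le2N$. From any $\theta_0\in\Theta$, iterate
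$$\theta_{n+1}={\rm Proj}_\Theta(\theta_n-\hat g_n/L),\qquad\|\hat g_n-\nabla\ell_{\beta_n}(\theta_n)\|\le\xi .$$

**Theorem 2.** *Suppose Assumption 1 and Conditions 1–3 hold, and let $\zeta>0$ satisfy $6\epsilon+\zeta\le\tau$. If*
$$N\ge\frac{512\,c^2LR^2H}{\zeta^2}\qquad\text{and}\qquad\xi\le\frac{\zeta^2}{512\,c^2LR^3},$$
*then $\Delta_\gamma(\theta_{2N})\le6\epsilon+\zeta$.*

*Proof.* Write $\Delta_n=\Delta_{\beta_n}(\theta_n)$, $\omega=\zeta/(32c^2LR^2)$ and $t=4c\omega\le1$.

The point $\theta_{n+1}$ minimizes $\langle\hat g_n,y-\theta_n\rangle+\frac L2\|y-\theta_n\|^2$ over $y\in\Theta$. Compare it with $y=\theta_n+t(\theta'-\theta_n)$, where $\theta'$ attains $G_{\beta_n}(\theta_n)$. Smoothness gives
$$\ell_{\beta_n}(\theta_{n+1})\le\ell_{\beta_n}(\theta_n)-t\,G_{\beta_n}(\theta_n)+\tfrac12Lt^2R^2+2\xi R .$$
Here $\frac12Lt^2R^2=\omega\zeta/4$ and $2\xi R\le\omega\zeta/8$. By Lemma 1, passing from $\beta_n$ to $\beta_{n+1}$ adds at most $2H/N\le\omega\zeta/8$ to the gap. So whenever $\beta_n=0$ or $\Delta_n\le\tau$, Theorem 1 yields
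$$\Delta_{n+1}\le\Delta_n-\omega(\Delta_n-6\epsilon)+\omega\zeta/2 .$$
For $u_n=\Delta_n-6\epsilon-\zeta/2$, this reads $u_{n+1}\le(1-\omega)u_n$.

The recursion applies for all $n<N$, so $u_N\le e^{-\omega N}\le1/(\omega N)\le\zeta/2$. If $n\ge N$ and $u_n\le\zeta/2$, then $\Delta_n\le6\epsilon+\zeta\le\tau$. The recursion therefore applies again and gives $u_{n+1}\le\zeta/2$. Induction completes the proof. ∎

Suppose an unbiased gradient estimator has variance at most $\sigma^2$. By Chebyshev's inequality, averaging $2N\sigma^2/(\delta\xi^2)$ copies at each step meets the accuracy requirement with probability $1-\delta$. For fixed $\alpha$, the number of samples is thus polynomial as well.

## 4 Bounds on the margin coefficient

**Lemma 3.** *Condition 2 holds in each of the following cases, where the hypotheses are uniform over $\beta\le\gamma$ and $a^*$ is an optimal action at $s$.*

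*(a) For some norm, $A(s,a)\ge\mu\|a-a^*\|^2$ and $|P(\cdot\mid s,a)-P(\cdot\mid s,a')|\le C\|a-a'\|\,\rho$. Then $\alpha=1$ and $K=2C^2H^2/\mu$. This includes every finite-action model with coverage $C$ and a regularizer of modulus $\mu$.*

*(b) The model is an unregularized finite-action model with coverage $C$. The difference ${\rm gap}(s)$ between the two smallest values of $Q^*(s,e_i)$ satisfies $\rho({\rm gap}\le x)\le Mx^\alpha$ for all $x>0$. Then $K=2CM(2CH)^{1+\alpha}$.*

*(c) For some norm, $A(s,a)\ge\mu\|a-a^*\|^2$ and $\|P(\cdot\mid s,a)-P(\cdot\mid s,a')\|_{\rm TV}\le C\|a-a'\|$. Also $\|J_\pi-J^*\|_\infty\le M\Delta_\beta(\pi)$ on $\Pi_\Theta$. Then $\alpha=1$ and $K=2C^2M^2/\mu$.*

*Proof.* Fix $s$ and let $f(a)=2\beta\int(J_\pi-J^*)\,dP(\cdot\mid s,a)$. Then
$$S_\pi(s)=\sup_a[-f(a)-A(s,a)]+\sup_a[f(a)-A(s,a)]\le2\sup_a\big[\,|f(a)-f(a^*)|-A(s,a)\big].$$

In case (a), equation (1) gives $|f(a)-f(a^*)|\le x\|a-a^*\|$ with $x=2CH\Delta_\beta(\pi)$. The last supremum is then at most $x^2/(4\mu)$. A finite-action model with coverage $C$ satisfies the hypothesis on $P$ in the total variation norm, because each base density lies in $[0,C]$.

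Case (c) is the same with $x=2CM\Delta_\beta(\pi)$.

In case (b), $A(s,a)\ge{\rm gap}(s)\|a-a^*\|_{\rm TV}$. Hence $S_\pi(s)\le2x\,\mathbf 1\{{\rm gap}(s)\le x\}$ with $x=2CH\Delta_\beta(\pi)$. Integrate using $\nu\le C\rho$. ∎

Cases (a) and (b) assume nothing about the policy class. Case (c) involves no likelihood ratios.

## 5 Examples

### Arbitrary policy classes

When the single period problem can be solved by empirical minimization, Assumption 1 and Condition 3 can be dropped. *Annealed policy iteration* starts from any $\pi_0\in\Pi_\Theta$ and sets $\beta_n=\gamma n/N$. It chooses $\pi_{n+1}\in\Pi_\Theta$ to minimize an estimate of $\mathcal B(\cdot\mid\rho,J_{\pi_n})$ at discount factor $\beta_n$.

**Theorem 3.** *Consider a finite-action model with coverage $C$ and a finite class satisfying Conditions 1 and 2. Suppose $Z:=6C\epsilon+\zeta\le(2CK)^{-1/\alpha}$, where $\zeta\in(0,1]$, and let $N=\lceil8H/\zeta\rceil$. With*
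$$O\big(m^2C^2H^3\zeta^{-3}\log(N|\Pi_\Theta|/\delta)\big)$$
*rollouts, annealed policy iteration achieves $\Delta_\gamma(\pi_N)\le Z$ with probability $1-\delta$.*

*Proof.* Draw $s\sim\rho$ and a uniform index $i$. Play $e_i$ and then follow $\pi_n$. Let $\hat q$ be the cost in period $t_{\beta_n}$ divided by $1-\beta_n$. It lies in $[0,H]$ and has conditional mean $Q_{\pi_n}(s,e_i)$. Thus
$$m\,\pi(i\mid s)\big(\hat q-\Omega(e_i)\big)+\Omega(\pi(s))$$
is an unbiased estimate of $\mathcal B(\pi\mid\rho,J_{\pi_n})$ of size $O(mH)$. By Hoeffding's inequality, with probability $1-\delta$ all the averaged estimates are accurate to $\xi=\zeta/(16C)$.

Write $\Delta_n=\Delta_{\beta_n}(\pi_n)$. Apply Lemma 2 with $\pi=\pi_n$ and $\pi'=\pi_{n+1}$, and integrate against $\rho$. Using (1), $\eta_{\pi_{n+1}}\le C\rho$ and Lemma 1,
$$\Delta_{n+1}\le C\big(4\xi+3\epsilon+K\Delta_n^{1+\alpha}\big)+2H/N\le Z/2+CK\Delta_n^{1+\alpha}.$$
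The last term can be omitted for $n=0$, and it is at most $Z/2$ when $\Delta_n\le Z$. Hence $\Delta_n\le Z$ for all $n\ge1$. ∎

**Corollary 1.** *Consider any finite-action model with coverage $C$ and a regularizer of modulus $\mu$, and any finite class. Let $E=\sup_{\beta\le\gamma}\min_{\pi\in\Pi_\Theta}\Delta_\beta(\pi)$. With probability $1-\delta$, the same algorithm achieves*
$$\Delta_\gamma(\pi_N)\le\max\{1,\,4C^3H^2/\mu\}\,\big(6C^2HE+\zeta\big).$$

*Proof.* Since $\nu\le C\rho\le CH\eta_{\pi^\circ}$, Condition 1 holds with $\epsilon=CHE$. Lemma 3(a) gives Condition 2. Either Theorem 3 applies or the right side exceeds one. ∎

The quantity $E$ is nonincreasing as the class grows. The inherent Bellman error, which appears in bounds based on approximate closure, does not have this property.

### Regularized MDPs with log-linear policies

Consider a finite-action model with coverage $C$ and $\Omega(a)=\lambda\,{\rm KL}(a\,\|\,{\rm Unif})$. Take features with $\|\phi(s,i)\|\le1$, centered so that $\sum_i\phi(s,i)=0$. Let
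$$\pi_\theta(i\mid s)\propto\exp(-\langle\theta,\phi(s,i)\rangle/\lambda),\qquad\|\theta\|\le W.$$
Write $\bar Q(s,i)$ for $Q(s,e_i)$ minus its average over $i$, and $\|\cdot\|_2$ for the norm of $L^2(\rho\otimes{\rm Unif})$.

With $\beta_n=\gamma n/N$, obtain $\theta_{n+1}$ by constrained least squares regression of $\hat q$ on $\phi(s,i)$. This is a full step of regularized natural policy gradient, with the regression weighted by $\rho\otimes{\rm Unif}$.

**Theorem 4.** *Suppose that for each $\beta\le\gamma$ some $\|\theta\|\le W$ satisfies $\|\langle\theta,\phi\rangle-\bar Q^*\|_2\le\epsilon_1$. Put $M=Cm/\lambda$ and $Z=3M\epsilon_1^2+\zeta$, and suppose $3MC^2H^2Z\le1$. For $N=\lceil8H/\zeta\rceil$, the method achieves $\Delta_\gamma(\theta_N)\le Z$ with probability $1-\delta$. Its expected running time is polynomial in $d,m,W,C,H,1/\lambda,1/\zeta$ and $\log(1/\delta)$.*

In particular, $\epsilon_1=0$ if the class contains the regularized optimal policy for each $\beta$. No condition on the feature covariance is needed.

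*Proof.* Let $\xi^2=\zeta/(6M)$. Projected stochastic gradient descent solves each regression to excess risk $\xi^2$ in polynomial time, with failure probability $\delta/N$. The features are centered, so the fit is then within $\xi$ of the projection of $\bar Q_{\theta_n}$ onto the convex set $\{\langle\theta,\phi\rangle:\|\theta\|\le W\}$.

Write $\Delta_n=\Delta_{\beta_n}(\theta_n)$. Coverage and (1) give $0\le Q_{\theta_n}-Q^*\le\beta_nCH\Delta_n$. Centering and projection are nonexpansive, so
$$\|\langle\theta_{n+1},\phi\rangle-\bar Q^*\|_2\le\xi+\epsilon_1+\beta_nCH\Delta_n .$$

The optimal policy is the softmax of $-\bar Q^*/\lambda$, and $A_\pi(s)=\lambda\,{\rm KL}(\pi(s)\,\|\,\pi^*(s))$. The Hessian of log-sum-exp is a covariance matrix, so the divergence between the softmax distributions of $x$ and $y$ is at most $\|x-y\|_\infty^2/2$. Bound this maximum by the sum over the $m$ actions. Then (1) and Lemma 1 give
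$$\Delta_{n+1}\le\frac M2\big(\xi+\epsilon_1+\beta_nCH\Delta_n\big)^2+\frac{2H}N\le\frac Z2+\frac32M\beta_n^2C^2H^2\Delta_n^2 .$$
Since $\beta_0=0$, induction yields $\Delta_n\le Z$ for all $n\ge1$. ∎

### Infinite horizon inventory control with base-stock policies

A context $z\in\{1,\dots,d\}$, such as a season, follows an uncontrolled Markov chain. The seller raises inventory from $x\in[0,1]$ to $y\in[x,1]$. Demand $w\ge0$ is independent of the next context given $z$, and the next inventory level is $(y-w)^+$. The demand density and its first two derivatives are bounded on $\mathbb R$ by $\Lambda\ge1$. The cost is $\mu y^2+p\,\mathbb E(w-y)^+$, assumed to be at most one.

The class consists of the policies $y=\max\{x,\theta_z\}$ with $\theta\in[0,1]^d$. Under $\rho$, the context is uniform, and independently $x$ is zero or uniform with equal probability. Because contexts recur, there is no last stage from which to argue backward.

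Value iteration preserves functions that are convex and nondecreasing in $x$. Hence $Q^*(z,y)-\mu y^2$ is convex in $y$, and Condition 1 holds with $\epsilon=0$. The transition density relative to $\rho$ and its first two derivatives in $y$ are bounded by $C=2d\Lambda$. Lemma 3(a) gives Condition 2.

The second derivative of $Q_\theta-Q^*$ in $y$ is at most $CH\Delta_\beta(\theta)$ in absolute value. So $Q_\theta$ is convex in $y$ when $\beta=0$ or $\Delta_\beta(\theta)\le\tau_0:=\min\{1,2\mu/(CH)\}$. The single period objective separates across contexts, with
$$\partial_{\theta'_z}\mathcal B(\theta'\mid\eta_\theta,J_\theta)=Q_\theta'(z,\theta'_z)\;\eta_\theta(\{z\}\times[0,\theta'_z]).$$
The last factor lies in $[1/(2dH),1]$. By convexity, the improvement available in coordinate $z$ is at most $\max_{u\in[0,1]}Q'_\theta(z,\theta_z)(\theta_z-u)$. Thus Condition 3 holds with $c=2dH$.

Finally, the cost and the kernel are Lipschitz in $\theta$. So $J_\theta$ is Lipschitz in the maximum norm and $\eta_\theta$ is Lipschitz in total variation, with polynomial constants. The performance difference lemma then gives the policy gradient formula. The display above and $\eta_\theta\le C\rho$ give a polynomial $L$. Theorem 2 now shows that annealed policy gradient finds near-optimal base-stock levels in polynomially many steps.

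## 6 On the necessity of the conditions

For $\alpha=1$, Theorem 2 requires $\epsilon K<1/12$. The next result shows that some requirement of this kind applies to every method. Proofs for this section are in the appendix.

**Theorem 5.** *Let $H$ be sufficiently large, $\bar\beta=1-2/H$ and $0\le\lambda\le1/(50H^2)$. There is a family of three-action models with coverage $O(H^2)$, sharing one policy class of dimension $O(H)$, with the following properties.*

1. *Assumption 1 holds with constants polynomial in $H$, and Condition 3 holds with $c=\tau_0=1$.*
2. *The class contains an optimal policy for every $\beta\le\gamma$ with $|\beta-\bar\beta|\ge4\lambda H$, including $\beta=\gamma$. Condition 1 holds with $\epsilon=\lambda H$.*
3. *If $\lambda>0$, Condition 2 holds with $\alpha=1$ and $K=O(H^6/\lambda)$.*
4. *For every learner that observes at most $2^{H/5}$ states, there is a member of the family on which its output has expected gap at least $1/(300H^2)$.*

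With $\lambda=0$, the class is realizable along the whole path, so the margin cannot be dropped. With $\lambda=H^{-j}$ for any fixed $j\ge3$, the margin coefficient is polynomial and realizability can fail only on a window of width $8H^{1-j}$. So the path condition cannot be dropped either. For every $\lambda>0$ we have $\epsilon K=O(H^7)$.

The last result describes what realizability at $\gamma$ achieves by itself.

**Theorem 6.** *Fix $\gamma\in(0,1)$ and $C\ge1/\gamma$, and let $k$ be the least integer with $C\gamma^k<1$. Consider MDPs with $m\ge2$ actions in which the law of $s_t$ is at most $C\rho$ for every $t$ and every policy. Let $\Pi$ be a finite class of deterministic policies that contains an optimal one.*

*(a) A possibly non-stationary policy with gap at most $\zeta$ can be found with probability $1-\delta$ from $O(m^k\log(2|\Pi|/\delta))$ rollouts of expected length at most $k+H$. The implied constant depends only on $C,\gamma,\zeta$.*

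*(b) There is $\zeta_0(C,\gamma)>0$ and, for every $m$, a family of such problems with $\log|\Pi|\le2k\log m$ with the following property. Every learner that observes at most $\zeta_0m^k/4-1$ states has expected gap at least $\zeta_0/2$ on some member.*

Since $k\approx H\log C$, the complexity is exponential in $H$. For finite horizons, under a closely related coverage condition, it is exponential only in $\sqrt H$ (Li, 2026).

## 7 Conclusion

Under a margin condition, a policy class does not need to contain the improvements of its own members. It is enough to approximate the optimal policies for discount factors between zero and the target, and a gradient method can follow them. Neither the path nor the margin can be omitted in general. It remains open to find sharp polynomial exponents, and to bound the margin coefficient for index policies on exponentially large state spaces.

## Appendix: Omitted proofs

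### A.1 Hiding part of the state

We describe finite MDPs with states $(o,z)$, where $o$ is visible and $z$ is hidden. A *blind* learner sees only $o$, the costs, and the base actions drawn. The following standard device reduces general learners to blind ones.

Replace each state by $(o,\sigma_o(z,j))$. Here $j$ is redrawn uniformly from $\{1,\dots,M\}$ in every period, and the $\sigma_o$ are independent uniformly random bijections onto fixed label sets. For each $\sigma$ this is an ordinary, fully observed MDP. Its optimal values, its likelihood ratio bounds, and the values of policies that use only $o$ are unchanged.

Suppose the learner observes at most $n$ states. Append one rollout of its output policy, ending in period $t_\gamma$. The expected final cost is the expected loss of the output.

Except with probability at most $\mathbb E(n+t_\gamma+1)^2/M$, the indices $j$ can be coupled with a sample drawn without replacement. Under that sampling every pair $(z,j)$ is new. Its label is then uniform among the unused labels, independently of the hidden states, so a blind learner can generate the labels itself. Taking $M$ large, it suffices to treat blind learners, with an arbitrarily small error.

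### A.2 A cyclic lock

Fix $m$, a block length $b$ and $p\in(0,1)$. The visible state is a position $i\in\{1,\dots,2b\}$, which advances cyclically. The two *blocks* are $\{1,\dots,b\}$ and $\{b+1,\dots,2b\}$. A key $v$ is drawn uniformly from $\{1,\dots,m\}^{2b}$, and an action at position $i$ is *correct* if it equals $v_i$.

The hidden type is $\mathsf L$ (lock), $\mathsf D$ (decoy), $\mathsf P$ (paid) or $\mathsf O$ (idle). Each period has two steps.

1. An incorrect action turns $\mathsf L$ into $\mathsf O$. It turns $\mathsf D$ into $\mathsf P$ with probability $p$, and into $\mathsf O$ otherwise. In all other cases the type is unchanged.
2. If the position ends a block, a *payment* is made when the type is now $\mathsf L$ or $\mathsf P$. The next block starts in $\mathsf L$ if the type is now $\mathsf D$, and in $\mathsf O$ otherwise.

Under $\rho$ the position is uniform and the type is independent of it, with $\rho_{\mathsf L}=p\rho_{\mathsf D}$. Let $q=\rho_{\mathsf L}+\rho_{\mathsf P}$.

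Until the first block of a rollout ends, a blind learner's actions are independent of the initial type. If they are all correct, the first payment has probability $\rho_{\mathsf L}+\rho_{\mathsf P}=q$. Otherwise it has probability $p\rho_{\mathsf D}+\rho_{\mathsf P}=q$.

Define the *null model* to pay with probability $q$ at the first block end of each rollout, and never afterwards. It does not depend on $v$. Suppose later payments in the true model are impossible until an event $F$ occurs, where $F$ is determined by the key and the actions played. Then the true and null interactions can be coupled to agree until $F$. Their expected final costs differ by at most $\mathbb P_{\rm null}(F)$.

If $t$ is the time of the first block end, then $(1-\gamma)\,\mathbb E\gamma^t=(1-\gamma^b)/b$.

### A.3 Proof of Theorem 6

**Lower bound.** Take $b=k-1$ and $p=1/C$, so that $\gamma^b\ge p$. A payment is a reward of one, and cost is one minus reward. The class $\Pi$ consists of the $m^{2b}$ policies that depend only on the position. Choose
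$$(\rho_{\mathsf L},\rho_{\mathsf D},\rho_{\mathsf P},\rho_{\mathsf O})\ \propto\ \Big(1,\ C,\ \frac1{C-1},\ \frac{C^2}{(C-1)^2}\Big).$$
At any time and under any policy, the position is uniform. Given the position, the four types have probabilities at most
$$\rho_{\mathsf D}=C\rho_{\mathsf L},\qquad\rho_{\mathsf D},\qquad\rho_{\mathsf P}+p\rho_{\mathsf D}=C\rho_{\mathsf P},\qquad1=C\rho_{\mathsf O},$$
respectively. This is the required concentrability.

At $t$ periods before a block end, playing the key earns $\gamma^t$ from $\mathsf L$ and $\mathsf P$, $\gamma^{t+b}$ from $\mathsf D$, and $0$ from $\mathsf O$. An incorrect action earns $0$ from $\mathsf L$ and $p\gamma^t\le\gamma^{t+b}$ from $\mathsf D$. So the key satisfies Bellman's equation and is optimal. Its normalized reward exceeds that of the null model by
$$\zeta_0=\rho_{\mathsf D}\,\gamma^b(1-\gamma^b)/b .$$

A later payment requires correct actions from the start of a rollout through the end of the following block. These actions occupy at least $b+1=k$ distinct positions. In the null model the actions are independent of $v$, so $\mathbb P_{\rm null}(F)\le(n+1)m^{-k}\le\zeta_0/4$.

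Make the error from A.1 at most $\zeta_0/4$. The expected gap, averaged over $v$ and $\sigma$, is then at least $\zeta_0/2$.

**Upper bound.** Let $r=C\gamma^k<1$. Given a current policy $\chi$, let $\pi\circ\chi$ follow $\pi$ for $k$ periods and then start $\chi$.

Collect rollouts whose first $k$ actions are uniform and which then follow $\chi$. For each $\pi$, multiply the cost in period $t_\gamma$ by $m^k\mathbf 1\{\text{the first }k\text{ actions agree with }\pi\}$. This estimates $\ell_\gamma(\pi\circ\chi)$ without bias, and both its range and its second moment are at most $m^k$. By Bernstein's inequality, $O(m^k\xi^{-2}\log(2|\Pi|/\delta'))$ rollouts give accuracy $\xi$ for all $\pi\in\Pi$ with probability $1-\delta'$.

Let $\hat\pi$ minimize the estimate. Since the law of $s_k$ under $\pi^*$ is at most $C\rho$,
$$\Delta_\gamma(\hat\pi\circ\chi)\le2\xi+\Delta_\gamma(\pi^*\circ\chi)\le2\xi+r\,\Delta_\gamma(\chi).$$
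Take $\xi=(1-r)\zeta/4$ and repeat $\lceil\log(2/\zeta)/(1-r)\rceil$ times, dividing $\delta$ among the rounds. ∎

### A.4 Proof of Theorem 5

**Construction.** Take $m=2$, $b=\lfloor H/4\rfloor$, $p=1/4$ and type probabilities $(1,4,1,1)/7$. Then $\beta^b\ge1/2$ for all $\beta\ge\bar\beta$. Modify the lock in four ways.

- *Counter.* A hidden counter $e$ records the incorrect actions in the current block and is reset when the block ends. The next block starts in $\mathsf L$ with probability $\frac12\mathbf 1\{\text{type is now }\mathsf D\}+\frac12(1-e/b)$, and in $\mathsf O$ otherwise.
- *Quitting.* A third base action leads to a visible absorbing state, with no payment.
- *Tokens.* Outside the absorbing state, each period without quitting earns one token, and a payment earns one more. A token gives reward $-\bar\beta$ at once and $+1$ in the next period, whatever action is then taken. The number of tokens due is part of the visible state.
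- *Regularization.* The mixed action $a$ earns a bonus $\lambda(1-\|a\|_2^2)$. In the absorbing state we subtract $2\lambda/3$, so the best reward there is zero.

Cost is $(3-\text{reward})/6$. Policies in the class play an arbitrary mixed action for each position, and the uniform action in the absorbing state.

The distribution $\rho$ puts mass $1/2$ on the absorbing state. Otherwise it draws the position and type as before. Given the position, the counter and the tokens due are uniform over their possible values, independently of the type. Every state has mass at least $1/(84b^2)$, so the coverage is at most $84b^2$.

**Properties 1 and 3.** Every $Q_\pi(s,\cdot)$ is an affine function plus $\lambda\|a\|_2^2/6$, and the policies are affine in their parameters. This gives Condition 3. The regularizer has modulus $\lambda/6$, so Lemma 3(a) gives Condition 2.

Along a unit direction in parameter space, the cost vector $g_\theta$ and the kernel $P_\theta$ have first and second derivatives of size $O(1)$ in the maximum norm. Differentiating $(1-\beta)\rho(I-\beta P_\theta)^{-1}g_\theta$ gives the policy gradient formula and $L=O(H^2)$. Also $R=O(\sqrt H)$.

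**Property 2.** First let $\lambda=0$. At discount factor $\beta$, the reward-to-go of any policy equals
$$(\text{tokens due})+(\beta-\bar\beta)\times(\text{expected discounted number of tokens earned}). \tag{2}$$
Let $\pi^\circ$ always quit if $\beta\le\bar\beta$, and play the key if $\beta>\bar\beta$. We claim that, outside the absorbing state, a one-period deviation to any other base action loses at least $|\beta-\bar\beta|/(8b)$.

If $\beta\le\bar\beta$, a deviation earns at least one token, and the claim follows from (2). If $\beta>\bar\beta$, quitting forfeits at least one token.

It remains to consider an incorrect action $t$ periods before a block end, with $\beta>\bar\beta$. Under the key, starting a block in $\mathsf L$ rather than $\mathsf O$ is worth $\beta^{b-1}$ tokens. The increase in the counter therefore loses $\beta^{t+b}/(2b)\ge1/(8b)$ tokens. The change of type does not help. From $\mathsf L$ it loses a payment, and from $\mathsf D$ it gains $\beta^t/4$ but loses $\beta^{t+b}/2\ge\beta^t/4$. This proves the claim, so $\pi^\circ$ is optimal when $\lambda=0$.

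For $\lambda>0$, the value of $\pi^\circ$ is unchanged. Deviating with probability $x$ earns a bonus of at most $2\lambda x$. So $\pi^\circ$ remains optimal when $|\beta-\bar\beta|\ge16\lambda b$, and hence when $|\beta-\bar\beta|\ge4\lambda H$. This includes $\beta=\gamma$, since $\gamma-\bar\beta=1/H$. For every $\beta$, the bonuses add at most $\lambda H$ to the optimal value, so $A_{\pi^\circ}\le J_{\pi^\circ}-J^*\le\lambda H$.

**Property 4.** Give the null model the same rules for quitting, tokens and bonuses. The probability of the first payment is as in A.2. After the first block of a rollout the type is $\mathsf L$ or $\mathsf O$, so a later payment requires an entire block of correct actions. The expected number of periods, including the appended rollout, is at most $n+H$. Therefore $\mathbb P_{\rm null}(F)\le(n+H)2^{-b}$.

In the null model, a learner earns at most one token per period, the first payment, and a bonus of $\lambda$ per period. In the true model, the key earns one token per period and the first payment. From type $\mathsf D$, it also earns a payment one block later with probability at least $1/2$. By (2), its advantage in normalized reward is at least
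$$\frac12\cdot\frac1H\cdot\frac47\cdot\frac12\cdot\frac{\gamma^b(1-\gamma^b)}b-\lambda\ \ge\ \frac1{21H^2}-\frac1{50H^2}.$$
Here we used $H/8\le b\le H/4$, which gives $\gamma^b\ge3/4$ and $1-\gamma^b\ge1/9$.

In units of cost, this advantage is at least $1/(220H^2)$. For $n\le2^{H/5}$ the coupling error is exponentially small in $H$, and the error from A.1 is arbitrarily small. So for large $H$ the expected gap, averaged over $v$ and $\sigma$, is at least $1/(300H^2)$. ∎
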